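# The price of first-order optimality conditions in non-commutative optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Araújo, Klep, Garner, Vértesi and Navascués strengthened the semidefinite programming (SDP) relaxations of non-commutative polynomial optimization with state and operator optimality conditions. We prove lower bounds on the precision that these conditions require. For each fixed level $k\ge10$, we construct a gapped, 2-local spin chain, depending on $k$ and translation invariant away from its ends, on which the relaxation with state optimality is exact at every length $L$. Yet a boundary field of strength $2^{-2^L}$ moves its lower and upper energy bounds by an extensive amount, and every accurate dual certificate at that level has doubly exponential coefficients. For 3-local Hamiltonians, approximating the level-$k$ bounds to inverse-polynomial accuracy is polynomial-time equivalent to exact semidefinite feasibility, whereas the relaxation without optimality conditions is solvable in polynomial time. Turning to the operator conditions, which hold for all problems up to a tolerance $\epsilon$, we exhibit one Archimedean problem whose level-$k$ multipliers must grow as $\epsilon^{-2^{2^{\Omega(k)}}}$, and we prove that $\epsilon^{-2^{2^{O(k)}}}$ suffices for every problem. Finally, the problems for which the tolerance can be dropped do not form a recursively enumerable set, even when the solution is unique, one-dimensional and known.

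## 1. Introduction

Non-commutative polynomial optimization (NPO) asks for the least expectation value of an operator polynomial under polynomial constraints. Ground state energies and quantum values of Bell functionals are the standard examples, and the standard tool is a hierarchy of SDP relaxations [1].

Araújo et al. [2] add two kinds of constraints to this hierarchy. The *state optimality conditions*, found independently by Fawzi, Fawzi and Scalet [3], express that the optimal state is a ground state. They give two-sided bounds on ground state observables. The *operator optimality conditions* are non-commutative Karush–Kuhn–Tucker (ncKKT) conditions. Their "essential" form holds for every problem, because it lets the multipliers violate positivity by an arbitrarily small $\epsilon>0$. The forms without this tolerance need a constraint qualification.

Recent work on the limits of such hierarchies concerns the level needed for a given accuracy. Rates for the plain hierarchy on qubits are proved in [4, 5]. Failures of finite convergence are proved in [6–8] for Bell problems and in [9] for the eigenstate bootstrap. In this paper we study the cost of using a *given* level once optimality conditions have been added. For qubits the plain relaxation is well conditioned, and the new constraints enlarge it only polynomially. One might therefore expect the strengthened relaxation to be about as tractable. We show that in the worst case it is not.

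1. For each fixed level $k\geq 10$, there is a gapped spin chain on which the gain from state optimality is visible only at doubly exponential precision (Theorem 3.1).
2. For 3-local Hamiltonians and fixed $k\ge10$, approximating the strengthened bounds is as hard as deciding exactly whether an arbitrary SDP is feasible (Theorem 3.2).
3. The multipliers of essential ncKKT grow at most like a power of $1/\epsilon$. For a fixed problem, the worst-case exponent is doubly exponential in the level (Theorem 4.1).
4. No verifiable constraint qualification captures all Archimedean problems that satisfy the conditions without tolerance, called weak ncKKT (Theorem 4.3).

The closest earlier results are due to O'Donnell [10], Raghavendra and Weitz [11] and Hakoniemi [12]. They give commutative constraint systems whose low-degree sum-of-squares proofs need exponentially many bits. We borrow two ideas from that work: repeated squaring, which goes back to Khachiyan (see [13]), and the use of Grigoriev's functional [14] to make a sum of bits imitate a real variable. In those examples the degenerate constraints are part of the input. A spin Hamiltonian has no constraints besides the Pauli relations, so we must make the optimality conditions themselves produce them. Our construction does this for an arbitrary linear matrix inequality.

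Exact and numerical solutions are also known to differ for bosonic relaxations [15]. There the operators are unbounded, and rounding errors improve the bound.

**Guide to the paper.** Section 2 recalls the relaxations and the results that we use. Section 3 treats state optimality, and Section 4 treats operator optimality. Section 5 concludes.

## 2. Background

### 2.1 Relaxations for qubit Hamiltonians

An operator on $n$ qubits has *weight* at most $k$ if it is a linear combination of Pauli strings acting on at most $k$ qubits each. We write $\|s\|_1$ for the sum of the absolute values of its Pauli coefficients. For a Hamiltonian $H$ of weight $\ell$, with ground state energy $E_0$, put
$$\mathcal D_H(s):=s^*Hs-\tfrac12\{H,s^*s\}.$$
Following [2], a Hermitian linear functional $\sigma$ on the operators of weight at most $2k$ is *feasible at level $k$* if $\sigma(1)=1$ and
$$\sigma(p^*p)\ge0,\qquad \sigma([H,o])=0,\qquad \sigma(\mathcal D_H(s))\ge0\tag{2.1}$$
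for all $p,o,s$ of weight at most $k$, $2k-\ell$ and $k-\ell/2$, respectively. The last two families are the state optimality conditions. Note that $\sigma(\mathcal D_H(s))=\operatorname{Re}\sigma(s^*[H,s])$.

Let $p^k_-(H)$ and $p^k_+(H)$ be the minimum and maximum of $\sigma(H)$ over feasible $\sigma$. Ground states are feasible, so $p_-^k\le E_0\le p_+^k$.

A *level-$k$ certificate* for the lower bound (sign $+$) or upper bound (sign $-$) $\theta$ is an identity
$$\pm(H-\theta)=\sum_lp_l^*p_l+i[H,o]+\sum_l\mathcal D_H(s_l),\tag{2.2}$$
with the same weight limits. The feasible set is non-empty and compact, so there is no duality gap. Every lower bound $\theta<p^k_-$ and every upper bound $\theta>p^k_+$ thus has a certificate.

The *plain* relaxation keeps only the first family in (2.1). In Pauli coordinates its feasible set lies in the unit cube and contains a ball of radius $n^{-O(k)}$ around the maximally mixed state. For fixed $k$, the ellipsoid method [16] therefore finds its value to error $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

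### 2.2 Operator optimality conditions

A general NPO problem has Hermitian variables $x_1,\dots,x_n$, a Hermitian objective $f$, and Hermitian constraints $g_i\ge0$, $h_j=0$. A non-Hermitian equation stands for its real and imaginary parts. Let $I$ be the ideal generated by the $h_j$, and let $I_{2k}$ be the span of the products $ph_jp'$ of degree at most $2k$. One minimizes $\sigma(f)$ over normalized Hermitian functionals that vanish on $I$ and are non-negative on all $pp^*$ and $pg_ip^*$.

The problem is *Archimedean* if, for some constant $C$, the polynomial $C-\sum_l x_l^2$ is a sum of such terms modulo $I$. Every feasible $\sigma$ is then *bounded*: it is a vector state of bounded operators that satisfy the constraints.

For a tuple $q$ of polynomials, $\nabla f(q)$ denotes the derivative of $f(x+\tau q)$ at $\tau=0$. The ncKKT equation at a solution $\sigma^\star$ is
$$\sigma^\star(\nabla f(q))=\sum_i\mu_i(\nabla g_i(q))+\sum_j\lambda_j(\nabla h_j(q)).\tag{2.3}$$
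*Weak ncKKT* holds if, for each bounded solution, there are Hermitian functionals $\mu_i,\lambda_j$ vanishing on $I$ that satisfy (2.3) for all $q$, where $\mu_i(g_i)=0$ and $\mu_i$ is non-negative on all $pp^*$ and $pg_lp^*$.

We call Hermitian functionals $\mu_i,\lambda_j$ on the polynomials of degree at most $2k$ *$(k,\epsilon)$-multipliers* if they vanish on $I_{2k}$, satisfy (2.3), and satisfy
$$\mu_i(sg_i)=\mu_i(g_is)=0,\qquad \mu_i(pp^*)\ge-\epsilon\|p\|_2^2,\qquad\mu_i(pg_lp^*)\ge-\epsilon\|p\|_2^2.\tag{2.4}$$
Each condition is imposed whenever the degrees involved are at most $2k$, and $\|p\|_2$ is the Euclidean norm of the coefficients. The *essential ncKKT* theorem of [2] states that every bounded solution has $(k,\epsilon)$-multipliers for all $k$ and all $\epsilon>0$.

**Lemma 2.1.** *Let $\sigma$ be a Hermitian functional on all polynomials. Suppose that $\sigma(\nabla f(q))=0$ whenever $\nabla h_j(q)\in I$ for all $j$. Then $\sigma$ satisfies (2.3) for all $q$, with $\mu_i=0$ and Hermitian $\lambda_j$ vanishing on $I$.*

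*Proof.* The functional $q\mapsto\sigma(\nabla f(q))$ factors through the linear map $q\mapsto(\nabla h_j(q)+I)_j$. Extend it linearly from the image to all tuples of classes, and let $\lambda_j$ be the components of the extension. Since $\nabla f(q)^*=\nabla f(q^*)$, and likewise for $h_j$, the Hermitian parts of the $\lambda_j$ satisfy the same equation. ∎

### 2.3 Two known results

**Grigoriev's functional.** For real $z$, define a linear functional on the functions of bits $w_1,\dots,w_{2m}$ by
$$\tilde{\mathbb E}_z\prod_{l\in S}w_l=\prod_{t=0}^{|S|-1}\frac{z-t}{2m-t}.$$
Evaluation on monomials shows that
$$\tilde{\mathbb E}_z\Big[\Big(\sum_lw_l-z\Big)p\Big]=0\quad\text{if }\deg p<2m.\tag{2.5}$$
Grigoriev [14] (see also [17]) proved that, for $k<m$ and $k-1<z<2m-k+1$,
$$\tilde{\mathbb E}_z|p|^2\ge0\quad\text{if }\deg p\le k.\tag{2.6}$$
Both properties pass to products of such functionals on disjoint sets of bits. For (2.6), the moment matrix of the product is a principal submatrix of the tensor product of the moment matrices.

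**Exact semidefinite feasibility.** This is the problem of deciding, for integer symmetric matrices $B_0,\dots,B_d$, whether $B_0+\sum_\nu x_\nu B_\nu\succeq0$ has a real solution. It is at least as hard as comparing integers given by arithmetic circuits [18], and to our knowledge it is not known to lie in NP. Porkolab and Khachiyan [19] proved that a feasible instance has a solution with $\max_\nu|x_\nu|\le2^{2^R}$, where $R$ is a fixed polynomial in the input size.

## 3. State optimality conditions

**Theorem 3.1.** *Fix $m\ge11$. For each $L\ge3$ there is a 2-local Hamiltonian $H_L$ on a chain of $L$ cells of $10m+1$ qubits, with the following properties. Only neighboring cells interact. The couplings are rational, independent of $L$, and translation invariant except at the two ends. For all $10\le k<m$:*

*(a) $H_L$ has a unique ground state, which is a product state, and a gap of at least $1$.*

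*(b) The relaxation is exact: $p_-^k(H_L)=p_+^k(H_L)=E_0$.*

*(c) Let $\eta=2^{-2^L}$. For a sum $N_L$ of one-qubit projectors in the last cell,*
$$p^k_-(H_L+\eta N_L)\le E_0-L,\qquad p^k_+(H_L+\eta N_L)\ge E_0+L.$$

*(d) Every level-$k$ certificate (2.2) for $H_L$ with $|\theta-E_0|\le L-1$ satisfies*
$$\sum_l\|s_l\|_1^2\ \ge\ 2^{2^L}/k.$$

The doubly exponential form of (d) is optimal. Indeed, the Gram matrices of the certificates for a rational $\theta$ form an SDP. By [19], if a certificate exists at a fixed level, then one exists with norm doubly exponential in a polynomial of the input size.

One might hope to avoid large certificates by preprocessing the SDP, or by using a different algorithm. The next theorem covers all such attempts.

**Theorem 3.2.** *Fix $k\ge10$. There is $c_k>0$ such that, for 3-local Hamiltonians $H$ on $n$ qubits with rational coefficients, each of the following tasks is polynomial-time equivalent to exact semidefinite feasibility:*

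*(a) computing $p^k_-(H)$ to error $c_k\|H\|_1/n^2$;*

*(b) computing $p^k_+(H)$ to the same error;*

*(c) computing, to error $1/2$, the endpoints of the level-$k$ interval for the magnetization of a given qubit.*

*This remains true if $H$ is promised to have a unique ground state, which is a given computational basis state.*

Both theorems follow from one construction. It has a true vacuum and a false one, and the false vacuum is stable against low-weight operators when a prescribed matrix inequality holds. When the inequality fails, the false vacuum can decay. However, it gains a substantial amount of energy only after $m$ steps. A single operator of weight less than $m$ therefore gains energy only in proportion to the violation.

### 3.1 The Hamiltonian

The data are integers $m,d,r,L\ge1$ and, for each $i=1,\dots,L$, a symmetric $r\times r$ matrix $A^{(i)}(y)$. Its entries are affine functions, with integer coefficients, of $y_i,y_{i+1}\in\mathbb R^d$. The last matrix depends only on $y_L$.

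We call $|1\rangle\langle1|$ the *occupation* of a qubit. Cell $i$ has $M:=1+2m(d+2)+m(r+1)$ qubits, divided as follows.

- One *switch*, with occupation $v_i$. Put $u_i=1-v_i$.
- $d+2$ *blocks* of $2m$ qubits each. The *count* of a block is its total occupation. The first $d$ counts are written $m+Y_{i\nu}$, and $D_i$ is the difference of the last two.
- $m$ *registers*, each with qubits labeled $0,\dots,r$. Register $j$ has total occupation $N_{ij}$. Put $e_{ij}=1-N_{ij}$ and $N_i=\sum_jN_{ij}$.

Let $X_i$ be the total occupation of the block qubits of cell $i$ and of its register qubits with non-zero label. Within a given register, write $a_b=|0\rangle\langle1|$ for the lowering operator of qubit $b$, and $n_b=a_b^*a_b$. In register $j$ of cell $i$, define
$$T_{ij}=\sum_{b,c=1}^rA^{(i)}_{bc}(Y)\,a_b^*a_c .$$
We extend $A^{(i)}$ by a zero row and column with label $0$.

Let $\alpha\ge1$ be an integer with $\sum_{b,c}\|A^{(i)}_{bc}(Y)\|_1\le\alpha$ for all $i$. Then $\|T_{ij}\|\le\alpha$. Since $\|Y_{i\nu}\|_1=m$, this bound also holds when the $Y_{i\nu}$ are replaced by real numbers in $[-m,m]$. Set
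$$\kappa=2m\alpha,\quad B=5m^2\alpha,\quad K=2BM,\quad J=5K,\quad\gamma=8(m+1)K,$$
and note that $\kappa dm^2\le K/10$. The Hamiltonian is
$$H=\sum_{i=1}^L\Big[\kappa\sum_\nu Y_{i\nu}^2+\gamma D_i(D_i-1)+\sum_j\Big(T_{ij}+J\binom{N_{ij}}2\Big)+v_i\Delta_i\Big]-2mK\sum_{i<L}v_iv_{i+1},\tag{3.1}$$
where
$$\Delta_i=BX_i+K(2m-1-2N_i)=BX_i-K+2K\sum_je_{ij}.$$

This Hamiltonian is 3-local. It is 2-local if the off-diagonal entries of all $A^{(i)}$ are constant. It commutes with each $v_i$, each $N_{ij}$ and the occupation of each block qubit.

Let $\Omega$ be the basis state in which exactly the switches and the register qubits with label $0$ are occupied.

**Lemma 3.3.** *The state $\Omega$ is the unique ground state of $H$, the gap is at least $1$, and*
$$E_0=L(\kappa dm^2-K)-2mK(L-1).$$

*Proof.* The vector $\Omega$ is an eigenvector with this eigenvalue. Let $N_{ij}^+$ count the occupied qubits with non-zero label in a register. The operator $T_{ij}$ commutes with $N^+_{ij}$ and vanishes on its kernel, so $T_{ij}\succeq-\alpha\min(1,N_{ij}^+)$. Substituting this bound in (3.1) gives a diagonal operator below $H$. Its last term is minimal on $\Omega$, so it suffices to treat each bracket.

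If $v_i=0$, the bracket is at least $-m\alpha\ge\kappa dm^2-K+1$. If $v_i=1$, use $Y^2\ge m^2-2m(m+Y)$. The bracket then exceeds $\kappa dm^2-K$ by at least
$$(B-2m\kappa)X_i+\sum_j(N_{ij}-1)\big(\tfrac J2N_{ij}-2K\big).$$
This is at least $1$ unless $X_i=0$ and all $N_{ij}=1$, which is the configuration of $\Omega$. ∎

### 3.2 The false vacuum

**Lemma 3.4.** *Let $2\le k<m$. Suppose that $y\in[-\frac14,\frac14]^{dL}$ and $\eta_i\in[0,\eta]$ satisfy $A^{(i)}(y)+\eta_i\succeq0$ for all $i$. Then, for every $E$ with $|E-E_0|\le LK/2$, there is a Hermitian functional $\sigma$ on all operators such that:*

*(i) $\sigma(H)=E$, and $\sigma(v_i)=\sigma(N_i)=0$ for all $i$;*

*(ii) $\sigma([H,o])=\sigma([N_i,o])=0$ for all $o$ and $i$;*

*(iii) $\sigma$ is feasible at level $k$ for $H+\sum_i\eta_iN_i$;*

*(iv) $\sigma(\mathcal D_H(s))\ge-k\eta\|s\|_1^2$ for all $s$ of weight at most $k$.*

*Proof.* Fix $\tau\in[0,\frac12]$. Assign the real counts $m+y_{i\nu}$ to the first $d$ blocks of cell $i$, and the counts $m+\tau$ and $m$ to the last two. Call this vector of counts $z$, and let $\tilde{\mathbb E}$ be the corresponding product of Grigoriev functionals. It satisfies (2.5) and (2.6).

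For an assignment $w$ of the block bits, let $|w,\emptyset\rangle$ be the basis state in which all switches and registers are empty. Define
$$\sigma(O)=\tilde{\mathbb E}\,\langle w,\emptyset|O|w,\emptyset\rangle.$$
Each $|w,\emptyset\rangle$ is a joint eigenvector of $H$ and the $N_i$, which gives (ii). Its energy is a quadratic polynomial $\mathcal E(W)$ in the vector $W$ of counts. By (2.5),
$$\sigma(H)=\mathcal E(z)=\kappa|y|^2+L\gamma\tau(\tau-1).$$
At $\tau=0$ this is at least $0\ge E_0+LK/2$. At $\tau=\frac12$ it is at most $E_0-LK$. A suitable $\tau$ therefore gives (i).

For a real vector $z'$, let $H(z')$ be the operator on switches and registers obtained by substituting $z'$ for the counts. Let $V_k$ be the span of the basis states of switches and registers with at most $k$ occupied qubits. This space is invariant under $H(z')$. We claim that, for every integer vector $\delta$ with $\sum|\delta_\beta|\le k$,
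$$H(z+\delta)-\mathcal E(z)\ \succeq\ -\sum_i\eta_iN_i\quad\text{on }V_k.\tag{3.2}$$

We check the terms of (3.1) in turn. Shifting $D_i$ by an integer $t$ changes $D_i(D_i-1)$ by $t(t+2\tau-1)\ge0$.

The terms containing switches vanish if all switches are empty. Suppose that $t\ge1$ switches and $N$ register qubits are occupied, with $t+N\le k$. All shifted counts are positive, so $X_i\ge0$. These terms then sum to at least
$$tK(2m-1)-2KN-2mK(t-1)=K(2m-t-2N)\ge0.$$

It remains to treat the $\kappa$ terms and the registers. If $\delta$ shifts some $Y_{i\nu}$, the $\kappa$ terms increase by at least $\kappa/2=m\alpha$, because $|y_{i\nu}|\le\frac14$. At most $k$ registers are non-empty, and each contributes at least $-\alpha$, so the total is non-negative.

If $\delta$ shifts no $Y_{i\nu}$, an empty register contributes $0$. A register with one occupied qubit contributes the matrix $0\oplus A^{(i)}(y)\succeq-\eta_i$. Any other register contributes at least $J-\alpha>0$. This proves (3.2).

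Now let $s$ have weight at most $k$. Sort its terms by the disjoint sets $F=(F^-,F^+)$ of block qubits that they lower and raise. This gives
$$s|w,\emptyset\rangle=\sum_F\chi_F(w)\,|w\oplus F\rangle\otimes\varphi_F(w),\qquad\chi_F=\prod_{l\in F^-}w_l\prod_{l\in F^+}(1-w_l),$$
where $\varphi_F$ is a $V_k$-valued polynomial of degree at most $k-|F^-|-|F^+|$. For each $w$, the non-zero terms have distinct block configurations. Let $\delta_F$ be the change in the counts caused by $F$. Since $H$ is diagonal in the block bits,
$$\sigma(s^*s)=\sum_F\tilde{\mathbb E}\big[\chi_F\|\varphi_F\|^2\big],\qquad\sigma(\mathcal D_H(s))=\sum_F\tilde{\mathbb E}\big[\chi_F\langle\varphi_F,(H(W+\delta_F)-\mathcal E(W))\varphi_F\rangle\big].$$
All degrees are at most $2k+2\le2m$, so (2.5) lets us replace $W$ by $z$.

For a constant matrix $G\succeq0$ on $V_k$, the function $\chi_F\langle\varphi_F,G\varphi_F\rangle=\|\chi_FG^{1/2}\varphi_F\|^2$ is a sum of squares of polynomials of degree at most $k$. By (2.6), $\tilde{\mathbb E}$ is non-negative on it. Taking $G=1$ gives $\sigma(s^*s)\ge0$, and (3.2) then gives (iii).

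On $V_k$ we have $\sum_i\eta_iN_i\preceq k\eta$, so (3.2) also gives $\sigma(\mathcal D_H(s))\ge-k\eta\,\sigma(s^*s)$. Finally, $\sigma(s^*s)\le\|s\|_1^2$ by the triangle inequality. This proves (iv). ∎

### 3.3 What the optimality conditions imply

Let $\sigma$ be feasible for $H$ at a level $k\ge10$. Write $\|s\|_\sigma=\sigma(s^*s)^{1/2}$, and call $s$ *null* if $\|s\|_\sigma=0$. We use three consequences of the Cauchy–Schwarz inequality.

- If $s$ is null, then $\sigma(Os)=\sigma(s^*O)=0$ for all $O$ of weight at most $10$.
- If $s$ is null, then so is $Os$, provided that $s^*O^*O$ has weight at most $10$.
- Since Pauli strings are unitary, $|\sigma(s^*Os')|\le\|O\|_1\|s\|_\sigma\|s'\|_\sigma$ when $s$, $s'$ and $O$ have weight at most $5$.

Also, $\sigma$ is non-negative on projectors of weight at most $10$.

**Lemma 3.5.** *For such a functional $\sigma$, the following statements hold.*

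*(i) $\sigma\big(u_ie_{ij}^2\,\xi^TA^{(i)}(Y)\xi\big)\ge0$ for every vector $\xi$ of real affine functions of $Y$.*

*(ii) $u_i-u_{i+1}$ is null for $i<L$.*

*(iii) If $q$ is a real affine function of $Y$ and $u_ie_{ij}q$ is null for all $j$, then $u_iq$ is null.*

*(iv) If all $u_i$ are null, then $\sigma(O)=\langle\Omega|O|\Omega\rangle$ for all $O$ of weight at most $10$.*

*Proof.* We apply $\operatorname{Re}\sigma(s^*[H,s])\ge0$ to operators $s$ of weight at most $4$. We omit the indices $i,j$ when they are fixed, so that $N=N_{ij}$. We will use
$$[T,a_b]=\sum_lA_{bl}(Y)(2n_b-1)a_l.\tag{3.3}$$

*Step 1: the operators $a_ba_c$ are null.* In a given register, choose $b\ne c$ so that $s=a_ba_c$ has the largest seminorm. The $J$ term contributes
$$-Jn_bn_c\Big(1+2\sum_{l\ne b,c}n_l\Big)$$
to $s^*[H,s]$. Its expectation is at most $-J\|s\|_\sigma^2$. The term $v\Delta$ contributes at most $4K\|s\|^2_\sigma$. By (3.3) and maximality, $T$ contributes at most $2\alpha\|s\|_\sigma^2$. Since $J>4K+2\alpha$, the operator $s$ is null.

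*Step 2: proof of (i).* Take $s=\rho\sum_b\xi_ba_b^*e$, where $\rho$ is $u$ or $v$. The operators $\rho$, $\xi_b$ and $e$ commute with $H$, so
$$s^*[H,s]=\sum_{b,c}\rho\,\xi_b\xi_c\,e\,O_{bc}\,e,\qquad O_{bc}=a_b[H,a_c^*].$$
The operator $O_{bc}$ has weight at most $4$. Normal ordering in the register writes it as $O_{bc}^0+\sum_lO'_la_l+\sum_la_l^*O''_l$. Here $O'_l$ and $O''_l$ have weight at most $4$, and $O^0_{bc}$ is the matrix element in the empty register:
$$O^0_{bc}=A_{bc}(Y)+\delta_{bc}\,v\,\big(B(1-\delta_{b0})-2K\big).$$
Now $a_le=-\sum_{l'\ne l}a_{l'}^*\,a_{l'}a_l$. Each term containing $O'_l$ or $O''_l$ is therefore an operator of weight at most $9$ times a null operator from Step 1, or the adjoint of such a product. These terms have zero expectation, and we obtain
$$\sigma\Big(\rho e^2\sum_{b,c}\xi_b\xi_cO^0_{bc}\Big)\ge0.$$
For $\rho=u$ this is (i). For $\rho=v$ and $\xi_b=\delta_{b0}$, it shows that $ve$ is null.

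*Step 3: proof of (ii) and (iii).* Let $q$ be either a real affine function of $Y$ or a neighboring switch occupation $v_{i\pm1}$. Let $s$ be $q$ times the raising operator of switch $i$. With $v_0=v_{L+1}=0$, we get
$$\sigma\big(u_iq^2\,(\Delta_i-2mK(v_{i-1}+v_{i+1}))\big)\ge0.\tag{3.4}$$
The operator $X_i$ is a sum of at most $M$ occupations, so $B\,\sigma(u_iq^2X_i)\le\frac K2\|u_iq\|_\sigma^2$.

For $q=v_{i\pm1}$, use the first expression for $\Delta_i$. The left side of (3.4) is at most $-\frac K2\|u_iq\|^2_\sigma$, so $u_iv_{i\pm1}$ is null. Since $u_i-u_{i+1}=u_iv_{i+1}-u_{i+1}v_i$, this proves (ii).

Under the hypothesis of (iii), $\sigma(u_iq^2e_{ij})=0$ for all $j$. The second expression for $\Delta_i$ then gives the same upper bound, so $u_iq$ is null.

*Step 4: proof of (iv).* We may now replace each $v_i$ by $1$ inside the expectations below.

Let $w$ be the occupation of a qubit in one of the first $d$ blocks, and let $s$ lower that qubit. Then $s^*[H,s]=-w(Bv+G)$, where $G$ acts on the other qubits and $\|G\|_1\le2m\kappa+2\alpha<B$. Hence $\sigma(w)=0$.

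Let $w'$ and $w''$ be occupations in the last two blocks, entering $D$ with signs $+$ and $-$. Lowering both qubits preserves $D$, which gives $-2B\sigma(w'w'')\ge0$. Thus $\sigma(w'w'')=0$ for all such pairs. It follows that $\sigma(w'(D-1))\ge0$ and $\sigma(w''D)\le0$. Lowering only one of the two qubits gives
$$\sigma\big(w'(2\gamma(D-1)+B)\big)\le0,\qquad\sigma\big(w''(B-2\gamma D)\big)\le0.$$
Hence $\sigma(w')=\sigma(w'')=0$.

In a register, choose $b\ge1$ so that $s=a_0^*a_b$ has the largest seminorm. This operator commutes with $N$ and lowers $X$ by one. By (3.3), $0\le(\alpha-B)\|s\|_\sigma^2$. So $\sigma(n_b(1-n_0))=0$ for all $b\ge1$, and Step 1 gives $\sigma(n_b)=0$. Both $ue$ and $ve$ are null, so $\sigma(N)=1$. Therefore $\sigma(n_0)=1$.

We have shown that, on each qubit, the raising or lowering operator that annihilates $\Omega$ is null. Normal ordering with respect to $\Omega$ proves (iv). ∎

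### 3.4 Proofs of the theorems

*Proof of Theorem 3.1.* Take $d=1$ and $r=3$, so that $M=10m+1$. With the convention $y_{L+1}=0$, let
$$A^{(i)}(y)=\begin{pmatrix}1+y_{i+1}+y_i&1&0\\1&1+y_{i+1}-y_i&0\\0&0&\delta_{i1}(4y_1-1)\end{pmatrix}.$$
We can take $\alpha=8m+5$. The resulting Hamiltonian $H_L$ has the stated form, and (a) is Lemma 3.3.

For (b), we show by downward induction on $i$ that $u_iY_i$ is null. The operator $u_iY_{i+1}$ is null: for $i=L$ it is zero, and for $i<L$ this follows from the induction hypothesis and Lemma 3.5(ii). For $\xi=(2-Y_i,\,-2-Y_i,\,0)$ we have
$$\xi^TA^{(i)}(Y)\xi=-4Y_i^2+Y_{i+1}|\xi|^2.$$
By Lemma 3.5(i), $u_ie_{ij}Y_i$ is null for all $j$. By part (iii), so is $u_iY_i$.

In particular, $u_1Y_1$ is null. Part (i) with $\xi=(0,0,1)$ now shows that every $u_1e_{1j}$ is null. By parts (iii) and (ii), all $u_i$ are null. Part (iv) gives $\sigma(H_L)=E_0$.

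For (c), let $\phi(t)=\sqrt{1+t^2}-1\le t^2$. Put $y_1=\frac14$ and $y_{i+1}=\phi(y_i)$ for $i<L$, so that $0<y_i\le2^{-2^i}$. The least eigenvalue of the upper $2\times2$ block of $A^{(i)}(y)$ is $y_{i+1}-\phi(y_i)$. It vanishes for $i<L$, and it is at least $-\eta$ for $i=L$. Apply Lemma 3.4 with $\eta_L=\eta$, all other $\eta_i=0$, and $E=E_0\mp L$. This gives (c).

For (d), apply the same functionals to (2.2). The left side is at most $-1$. By Lemma 3.4, the right side is at least $-k\eta\sum_l\|s_l\|_1^2$. ∎

*Proof of Theorem 3.2.* For fixed $k$, the relaxation is an SDP of polynomial size. Each task thus reduces to semidefinite feasibility by bisection.

Conversely, take an instance $B_0+\sum_\nu x_\nu B_\nu\succeq0$, and let $R\ge1$ be as in Section 2.3. Let $A(y)$, in the variables $y=(x,t_1,\dots,t_{R+1})$, be the direct sum of
$$t_{R+1}B_0+\sum_\nu x_\nu B_\nu,\qquad4t_1-1,\qquad\begin{pmatrix}1&t_l\\t_l&t_{l+1}\end{pmatrix}\quad(1\le l\le R).$$
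If $A(y)\succeq0$, then $t_{R+1}>0$, so the instance is feasible. If the instance is feasible, take $t_l=2^{-2^l}$ and multiply a solution of size at most $2^{2^R}$ by $t_{R+1}$. This solves $A(y)\succeq0$ with all coordinates in $[-\frac14,\frac14]$.

Build $H$ from $A$ with $L=1$ and $m=k+1$. This takes polynomial time, and (3.1) shows that $\|H\|_1=O_k(n^2K)$. Lemma 3.3 gives $E_0$ and the ground state.

If the instance is feasible, Lemma 3.4 with $\eta=0$ gives $p_-^k\le E_0-K/2$ and $p_+^k\ge E_0+K/2$. Moreover, both $\sigma(v)=0$ and $\sigma(v)=1$ are attained.

Suppose that the instance is infeasible, and let $\sigma$ be feasible at level $k$. If some $ue_j$ were not null, Lemma 3.5(i) with constant $\xi$ would show that
$$y_\nu=\frac{\sigma(ue_j^2Y_\nu)}{\sigma(ue_j^2)}$$
solves $A(y)\succeq0$. So all $ue_j$ are null. By parts (iii) and (iv), $\sigma(H)=E_0$ and $\sigma(v)=1$.

For small enough $c_k$, each of the three tasks distinguishes these two cases. ∎

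**Remark 3.6.** Both theorems remain true if the operator optimality conditions are imposed as well. A tuple $q$ with all $\nabla h_j(q)\in I$ defines a derivation of the Pauli algebra. This algebra is a full matrix algebra, so the derivation is inner. By Lemma 3.4(ii) and Lemma 2.1, the false vacuum then satisfies (2.3) for all $q$. The $\lambda_j$ are Hermitian functionals on a matrix algebra, hence differences of positive functionals, as the "normed" conditions of [2] require.

## 4. Operator optimality conditions

### 4.1 The size of the multipliers

Given a bounded solution, let $\Lambda_k(\epsilon)$ be the infimum, over its $(k,\epsilon)$-multipliers, of the largest absolute value that they take on a word. An example with $\Lambda_k(\epsilon)$ of order $1/\epsilon$ appears in [2]. We now determine the worst case, up to a constant factor in $k$.

Our example has seven Hermitian variables: $t$, and the real and imaginary parts of three operators $S_0,S_1,U$. With $Q=S_0S_0^*+S_1S_1^*$, the problem is
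$$\begin{aligned}\min\ &\sigma\big(2(2-S_1)^*Q(2-S_1)-t\big)\\\text{s.t. }&S_a^*S_b=\delta_{ab},\qquad U=S_1S_0^*+S_0US_1^*,\qquad UU^*U=U,\\&g_1:=UtU^*-t^2\ge0,\qquad g_2:=1-t^2\ge0.\end{aligned}\tag{4.1}$$
The second equation is the usual recursion for the binary adding machine [20]. It lets polynomials of degree $O(j)$ address $2^j$ consecutive squaring steps.

**Theorem 4.1.** *(a) Consider a bounded solution of any NPO problem in $n$ variables. Let $d_k=O((n+1)^k)$ be the sum of the sizes of the moment and localizing matrices in (2.4). Then, for each $k$,*
$$\Lambda_k(\epsilon)=O\big(\epsilon^{-(2^{d_k}-1)}\big)\quad\text{as }\epsilon\to0.$$

*(b) Problem (4.1) is Archimedean and has a unique solution. For $k\ge4$, $j=\lfloor k/2\rfloor-1$ and $0<\epsilon\le2^{-3j-6}$, all its $(k,\epsilon)$-multipliers satisfy*
$$\mu_1(1)\ \ge\ \epsilon\,\big(2^{2j+5}\epsilon\big)^{-2^{2^j}}.$$

Thus a tolerance that is only inverse polynomial in the size of the SDP already forces multipliers whose bit length is exponential in a power of that size.

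Part (a) uses the following lemma. Its proof is a standard facial reduction argument; compare [13, 21].

**Lemma 4.2.** *Let $\mathcal A$ be an affine space of Hermitian $N\times N$ matrices that contains some $X\succeq-\epsilon$ for every $\epsilon>0$. Then, as $\epsilon\to0$, one can choose $X$ with $\|X\|=O(\epsilon^{-(2^N-1)})$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. If $\mathcal A$ contains a positive semidefinite matrix, we are done. Otherwise the given matrices are unbounded as $\epsilon\to0$. A limit point of their normalizations is a non-zero $D\succeq0$ parallel to $\mathcal A$.

Apply the induction hypothesis to the compression of $\mathcal A$ to $\ker D$, and lift through a fixed affine right inverse. We obtain $X\in\mathcal A$ whose compression is at least $-\epsilon/2$, with $\|X\|=O(\epsilon^{-a})$ and $a=2^{N-1}-1$.

By a Schur complement, $X+\tau D\succeq-\epsilon$ as soon as $\tau$ times the least positive eigenvalue of $D$ exceeds $\|X\|+2\|X\|^2/\epsilon$. Hence $\tau=O(\epsilon^{-(2a+1)})$ suffices. ∎

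*Proof of Theorem 4.1.* (a) The linear conditions on the multipliers define an affine space. Map each of its points to the direct sum of its moment and localizing matrices. By the essential ncKKT theorem, the image satisfies the hypothesis of Lemma 4.2. Lift the resulting matrices through a fixed affine right inverse.

(b) Modulo $I$, the elements $S_a^*S_a$, $S_aS_a^*$, $U^*U$ and $UU^*$ are Hermitian idempotents. Together with $g_2$, this shows that the problem is Archimedean.

Put $P=1-Q$. For a binary word $w=w_1\cdots w_j$, put $S_w=S_{w_1}\cdots S_{w_j}$, and identify $w$ with the integer $\sum_lw_l2^{l-1}$. The equations give $S_a^*P=0$, $US_0=S_1$, $US_1=S_0U$ and $UP=0$. For words of length $j$, it follows that
$$US_wP=\begin{cases}S_{w+1}P,&w<2^j-1,\\0,&w=2^j-1.\end{cases}\tag{4.2}$$
In the same way, $U^*$ subtracts one, and it annihilates $S_wP$ for $w=0$.

*The solution.* Take any feasible operators. Let $\mathcal F$ be the closed span of the mutually orthogonal spaces $S_w\operatorname{ran}P$, over words of all lengths. This subspace reduces $S_0$, $S_1$ and $U$.

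The constraint $g_1\ge0$ reads $\|t\varphi\|^2\le\langle U^*\varphi,tU^*\varphi\rangle$. So $tU^*\varphi=0$ implies $t\varphi=0$. Each vector in $S_w\operatorname{ran}P$ is annihilated by a power of $U^*$. Hence $t$ vanishes on $\mathcal F$.

On $\mathcal F^\perp$ we have $Q=1$, so the objective is at least $2-1=1$. On $\mathcal F$ it is non-negative, and its kernel is $(2-S_1)^{-1}\operatorname{ran}P$. The unit vectors in this kernel are
$$\frac{\sqrt3}2\sum_{l\ge0}2^{-l}S_1^l\zeta,\qquad\zeta\in\operatorname{ran}P,\quad\|\zeta\|=1.$$
They all define the same functional $\sigma^\star$. Such vectors do occur: take $\ell^2$ of the binary words, let $S_a$ prepend a letter, define $U$ by (4.2), and put $t=0$. So $\sigma^\star$ is the unique solution.

For words of length $j$, put $P_w=S_wPS_w^*$. Then $\sigma^\star(t)=0$ and $\sigma^\star(P_w)\ge0$. For the last word, $w=2^j-1$, we have $\sigma^\star(P_w)=\frac34\,4^{-j}$.

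*The multipliers.* In (2.3), vary only $t$, in a direction $q$ of degree at most $2k-3$. No equation involves $t$, so the $\lambda_j$ drop out. With $\nu=\mu_1+\mu_2$, we get
$$\nu(\{t,q\})=\sigma^\star(q)+\mu_1(UqU^*).\tag{4.3}$$
Take $q=t$ and use $\mu_1(g_1)=0$. This gives $\mu_1(t^2)+2\mu_2(t^2)=0$. Both $\mu_i(t^2)$ are at least $-\epsilon$, and $\mu_2(g_2)=0$. Therefore
$$\nu(t^2)\le\epsilon,\qquad\mu_2(1)=\mu_2(t^2)\le\epsilon/2.$$

The polynomial $P_w$ has degree $2j+2\le k$, and $P_w^2-P_w\in I_{2k}$. Reducing $UP_wU^*$ by (4.2) uses only degrees up to $2j+6\le2k$. Distinct words in $S_a,S_a^*$ have orthogonal coefficient vectors, and a word of length $l$ has squared norm $2^l$. Hence $\|P_w\|_2^2$ and $\|1-P_w\|_2^2$ are at most $C:=10\cdot4^j$.

Applying (2.4) to $1-P_w$ gives
$$\mu_i(P_w)\le\mu_i(1)+C\epsilon.\tag{4.4}$$
Put $b_w=\mu_1(P_w)$ for $w<2^j$, and $b_{2^j}=0$. The quadratic form $\nu(pp^*)+2\epsilon\|p\|_2^2$ is positive semidefinite, and the coefficient vectors of $t$ and $P_w$ are orthogonal. The Cauchy–Schwarz inequality, together with (4.4) for $\mu_2$, gives
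$$|\nu(tP_w)|^2\le3\epsilon\,(b_w+4C\epsilon).$$
Combining this with (4.3) for $q=P_w$, we find
$$\big(\sigma^\star(P_w)+b_{w+1}\big)^2\le12\epsilon\,(b_w+4C\epsilon).$$
Consequently, for every $z\ge2^{j+1}$,
$$\sigma^\star(P_w)+b_{w+1}\ge24\epsilon z\quad\Longrightarrow\quad b_w\ge48\epsilon z^2-4C\epsilon\ge24\epsilon z^2.$$

At $w=2^j-1$ the hypothesis holds with $z=(2^{2j+5}\epsilon)^{-1}\ge2^{j+1}$. Applying the implication $2^j$ times gives $b_0\ge24\epsilon z^{2^{2^j}}$. By (4.4), $\mu_1(1)\ge b_0-C\epsilon\ge\epsilon z^{2^{2^j}}$. ∎

### 4.2 Setting the tolerance to zero

The algebraic criterion given in [2] for setting $\epsilon=0$ is verified by exhibiting finitely many polynomial identities. No criterion that is verifiable in this way can be both sufficient and necessary.

Undecidability is familiar for the optimal value of an NPO problem [6]. In the next theorem, the value and the solution are both known in advance.

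**Theorem 4.3.** *There is a computable family of Archimedean NPO problems with the following properties. All have optimal value $0$ and the same unique solution, which is one-dimensional. The members that satisfy weak ncKKT do not form a recursively enumerable set. For every other member, the relaxation with weak ncKKT is infeasible from some level on, and no computable function of the problem bounds that level.*

*Proof.* There is a finitely presented group $G$ of cohomological dimension two with unsolvable word problem [22]. Such a group is torsion free.

As variables, take $t$ and the real and imaginary parts of the generators $U_1,\dots,U_l$ of $G$. As equations, take the unitarity of the $U_i$ and the relations of $G$. For a group word $w$, add the equation $t(1-w)=0$ and the inequality $-t^2\ge0$. The objective is
$$f=\sum_i(1-U_i)^*(1-U_i)-t.$$

This problem is Archimedean, and $t=0$ in every representation. Its unique solution $\sigma^\star$ is evaluation at $U_i=1$, $t=0$. If $q_t$ denotes the $t$-component of $q$, then $\sigma^\star(\nabla f(q))=-\sigma^\star(q_t)$.

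Suppose that $w\ne1$ in $G$, and let $\nabla h_j(q)\in I$ for all $j$. Then $q_t(1-w)-t\nabla w(q)\in I$. Let $\pi$ be the homomorphism onto the group algebra $\mathbb CG$ that sends $t$ to $0$. It annihilates $I$, so $\pi(q_t)(1-w)=0$. Since $w$ has infinite order and $\pi(q_t)$ has finite support, $\pi(q_t)=0$. Hence $\sigma^\star(q_t)=0$. By Lemma 2.1, weak ncKKT holds.

Suppose that $w=1$ in $G$. Then $1-w$ and its adjoint lie in $I_{2k}$ for all large $k$. Take $q_t=1$ and all other components zero. For any normalized functional in place of $\sigma^\star$, equation (2.3) gives $\mu(t)=\frac12$. But $\mu(t^2)=0$ and positivity give $\mu(t)=0$. So the relaxation is infeasible at these levels.

The non-trivial words of $G$ do not form a recursively enumerable set, which proves the first claim. Feasibility at each level is decidable. A computable bound on the first infeasible level would therefore solve the word problem. ∎

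## 5. Conclusion

At each fixed level $k\ge10$, the state optimality conditions turn a well-conditioned relaxation for 3-local Hamiltonians into one that is as hard as exact semidefinite feasibility. Their certificates can need exponentially many bits even for a gapped 2-local chain. The universal form of the operator conditions can need multipliers with a doubly exponential exponent, and there is no complete, verifiable test for dropping its tolerance. Any efficiency guarantee for these methods must therefore take further properties of the problem into account.

Our results are worst-case statements. The chain in Theorem 3.1 depends on the range of levels considered, and we make no claim about the Heisenberg models or the Bell inequalities studied numerically in [2]. We do not know whether Theorem 3.2 extends to 2-local Hamiltonians, or whether an analogous result holds for Bell functionals.

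## References

[1] S. Pironio, M. Navascués and A. Acín, Convergent relaxations of polynomial optimization problems with noncommuting variables, SIAM J. Optim. 20, 2157 (2010).

[2] M. Araújo, I. Klep, A. J. P. Garner, T. Vértesi and M. Navascués, First-order optimality conditions for non-commutative optimization problems, arXiv:2311.18707.

[3] H. Fawzi, O. Fawzi and S. O. Scalet, Certified algorithms for equilibrium states of local quantum Hamiltonians, Nat. Commun. 15, 7394 (2024).

[4] I. Klep, N. Leijenhorst and V. Magron, Quantitative semidefinite certificates for ground-state energies of Pauli Hamiltonians, arXiv:2605.29959.

[5] A. Almasi, D. Bugár, C. Rouzé and P. Brown, Convergence rates of Sum-of-Hermitian-Squares hierarchies for the Pauli algebra, arXiv:2606.04940.

[6] M. Fanizza, L. Kroell, A. Mehta, C. Paddock, D. Rochette, W. Slofstra and Y. Zhao, The NPA hierarchy does not always attain the commuting operator value, arXiv:2510.04943.

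[7] A. Pakhunov, No finite level of the NPA hierarchy is exact for the doubly-tilted CHSH functional near the critical tilt, arXiv:2607.13762.

[8] A. Chaturvedi, No finite NPA level characterizes the complete quantum set in the simplest Bell scenario, arXiv:2607.14569.

[9] Y. Zhou and D. Keren, Convergence without finite exactness in the eigenstate quantum bootstrap, arXiv:2610.07775.

[10] R. O'Donnell, SOS is not obviously automatizable, even approximately, ITCS 2017.

[11] P. Raghavendra and B. Weitz, On the bit complexity of sum-of-squares proofs, ICALP 2017.

[12] T. Hakoniemi, Monomial size vs. bit-complexity in sums-of-squares and polynomial calculus, LICS 2021.

[13] G. Pataki and A. Touzov, How do exponential size solutions arise in semidefinite programming?, SIAM J. Optim. 34 (2024).

[14] D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, Comput. Complexity 10, 139 (2001).

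[15] M. Navascués, A. García-Sáez, A. Acín, S. Pironio and M. B. Plenio, A paradox in bosonic energy computations via semidefinite programming relaxations, arXiv:1203.3777.

[16] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[17] T. Lee, A. Prakash, R. de Wolf and H. Yuen, On the sum-of-squares degree of symmetric quadratic functions, CCC 2016.

[18] S. P. Tarasov and M. N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, Discrete Appl. Math. 156, 2070 (2008).

[19] L. Porkolab and L. Khachiyan, On the complexity of semidefinite programs, J. Global Optim. 10, 351 (1997).

[20] V. Nekrashevych, *Self-Similar Groups*, American Mathematical Society (2005).

[21] B. F. Lourenço, M. Muramatsu and T. Tsuchiya, A structural geometrical analysis of weakly infeasible SDPs, J. Oper. Res. Soc. Japan 59, 241 (2016).

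[22] D. J. Collins and C. F. Miller III, The word problem in groups of cohomological dimension 2, in *Groups St Andrews 1997 in Bath, I*, Cambridge University Press (1999).
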